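# Harmonic based robust control of constrained linear systems with plant-independent online complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the online complexity of robust constrained control can be bounded without reference to the dynamics of the plant. Consider a stabilizable discrete-time linear system with $n$ states and $m$ inputs, a compact convex constraint set with nonempty interior, and a compact set of additive disturbances. We construct a static state feedback that satisfies the constraints from every state from which some causal policy can satisfy them with a relative margin $\epsilon$. Its Lipschitz constant and its tolerance to measurement errors, expressed in a peak norm induced by the plant, have bounds that depend only on $n$, $m$ and $\epsilon$. It can therefore be implemented as a linear gain plus a lookup table whose size is polynomial in $m/\epsilon$ for fixed $n$, whatever the time scales, resonances, number of constraints and size of the disturbances. With additional controller states, the construction also gives convergence to admissible references and a nearly optimal worst-case average cost. The controller ties a family of artificial references to a family of harmonic signals. We do not bound the cost of its offline design.

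## I. Introduction

Model predictive control (MPC) usually pays for a large domain of attraction with a long prediction horizon. The price rises when the plant has slow or lightly damped modes, weak actuators or a short sample time. This is a serious obstacle on embedded hardware, whether the control law is computed online or stored explicitly.

Artificial references [2], [3] reduce this price. In the harmonic MPC (HMPC) of Krupa, Limon and Alamo [1], the artificial reference is a sinusoid. Its admissibility is imposed by a number of constraints that is independent of its period, and its offset cost is unchanged by its own motion. The results of [1] concern undisturbed systems and do not quantify how much of the largest possible domain is recovered. They suggest a general question. *Can a controller of fixed size recover nearly all of that domain, for all time scales of the plant and in the presence of disturbances?*

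The benchmark is the maximal robust controlled invariant set [4]. It can be approximated by backward iterations [5], [6], but their length depends on the plant. The closed-form sets of [7] are complete without disturbances and only weakly complete with them. Explicit min-max MPC [8] has a number of regions that depends on the horizon. A robust MPC law can also be interpolated on a grid [9], but the required mesh depends on the regularity of that law. For undisturbed systems, [10] obtains smooth laws whose Lipschitz bound is the largest gain over the active sets of the underlying quadratic program. To our knowledge, no bound that is uniform over plants is known for nearly maximal robust domains. No such bound holds for the number of vertices of invariant polytopes (Example 1).

This paper answers the question affirmatively for stabilizable linear systems with compact convex constraints and bounded additive disturbances. A linear gain and a table with at most

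$$(2^n m/\epsilon)^{c_0n^4}$$

entries, where $c_0$ is an absolute constant, enforce the constraints from the whole maximal robust controlled invariant set of the $\epsilon$-tightened constraints. The controller and the benchmark face the same disturbance set, and no contraction rate is assumed.

The idea is to use many artificial references at once. Each one is attracted by the offset cost to a different harmonic signal, and the applied input is the average of their inputs. Averaging makes the control law regular. The family of harmonic signals is invariant under its own motion, so the shift argument of [1] applies up to a small error. One Lyapunov-like function per time scale then shows that this error never accumulates.

Several ingredients are classical. Optimizing an artificial state and feeding back the difference comes from tube MPC [11], extremal aiming [12] and inf-convolution feedback [13]. Smoothing an optimizer by random perturbation comes from [14], [15]. Our coordinates are a rescaled triangular lossless realization [16], and the order-dependent estimate that they satisfy is in the spirit of [17]. The contribution is a combination whose constants are uniform over all plants. These constants are far too large to serve as tuning rules.

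Section II states the problem and Section III prepares the ingredients of the controller. Section IV contains the controller and the main theorems. Section V treats tracking and performance, Section VI gives two limitations, and Section VII concludes. The longer proofs are in the Appendix.

*Notation.* The Euclidean norm and the spectral norm are denoted by $|\cdot|$. For a vector $\xi$ split into blocks $\xi_1,\dots,\xi_J$, we write $\|\xi\|=\max_j|\xi_j|$, $\|\xi\|_1=\sum_j|\xi_j|$ and $\mathbb B=\{\xi:\|\xi\|\le1\}$. Sums and differences of sets are taken elementwise. Expectation is denoted by $\mathbb E$, and a successor by the superscript $+$. The symbol $c_0$ denotes absolute constants, not always the same.

## II. Problem formulation

We study the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad w_k\in\mathcal W, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $n,m\ge1$, subject to

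$$(x_k,u_k)\in\mathcal Z. \tag{2}$$

The input $u_k$ is chosen before $w_k$ is known. Let $\mathcal D=\mathcal Z-\mathcal Z$ and, for $\epsilon\in[0,1)$, let

$$\mathcal Z_\epsilon=\{z: z+\epsilon\mathcal D\subseteq\mathcal Z\}.$$

If $\mathcal Z$ is a box, this moves each bound inwards by $\epsilon$ times the corresponding width.

**Definition 1.** $\mathcal C_\epsilon$ is the set of initial states from which some causal policy keeps $(x_k,u_k)\in\mathcal Z_\epsilon$ for all $k\ge0$ and all disturbance sequences.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $\mathcal Z$ is compact and convex with nonempty interior, $\mathcal W$ is compact and nonempty, $\epsilon\in(0,1)$, and $\mathcal C_\epsilon\neq\emptyset$.

The set $\mathcal C_\epsilon$ is the maximal robust controlled invariant set for $\mathcal Z_\epsilon$. It is compact and convex, since closure and convex hull preserve robust controlled invariance.

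**Remark 1.** Taking convex combinations of policies gives $\mathcal C_{t\epsilon}\supseteq(1-t)\mathcal C_0+t\,\mathcal C_\epsilon$ for $t\in[0,1]$. Hence the tightened sets approach $\mathcal C_0$ as soon as one of them is nonempty.

A statement that is uniform over plants requires units that are intrinsic to the plant.

**Definition 2 (Peak norm).** Let $\|\cdot\|_{\mathcal D}$ be the norm with unit ball $\mathcal D$. We denote by $\|(x,u)\|_\star$ the infimum of $\sup_k\|(x_k,u_k)\|_{\mathcal D}$ over the trajectories of $x_{k+1}=Ax_k+Bu_k$ with $(x_0,u_0)=(x,u)$. We set $\|x\|_\star=\inf_u\|(x,u)\|_\star$.

Thus an error is measured by the fraction of the constraint range that is needed to absorb it. Our objective is a feedback that enforces (2) from every $x_0\in\mathcal C_\epsilon$, with regularity and size bounded in terms of $n$ and

$$\chi=2^nm/\epsilon .$$

## III. Harmonic coordinates

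Assumption 1 holds throughout this section and the next. The set

$$\mathcal G=\{(x,u)\in\mathcal Z_\epsilon: Ax+Bu+\mathcal W\subseteq\mathcal C_\epsilon\}$$

is compact and convex, and its projection on the state space is $\mathcal C_\epsilon$. Take a trajectory in $\mathcal G$ with a constant disturbance. Any limit point of its time averages is a steady state in $\mathcal G$ for that disturbance. After a translation, we may therefore assume that $0\in\mathcal W$ and $0\in\mathcal G$. Then $\mathcal Z\subseteq\mathcal D$, and so $\|(x,u)\|_\star\le1$ on $\mathcal G$.

We use the constants

$$M=18\cdot65^n\sqrt{n+m},\qquad \rho=\frac{\epsilon}{6M},\qquad \eta=\frac{\rho}{30M},\qquad \Lambda=6M\Big(\frac8\eta\Big)^n .$$

**Lemma 1 (Harmonic coordinates).** There are coordinates $\xi=Tx$ and $v=H(u-Kx)$, with $T$ and $H$ invertible, in which (1) reads

$$\xi^+=F\xi+\Gamma Gv+\omega,\qquad \omega\in T\mathcal W. \tag{3}$$

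Here $\xi$ has $J\le n$ blocks of size one or two, and $\Gamma=\operatorname{diag}(\gamma_jI)$ with $1\ge\gamma_1\ge\dots\ge\gamma_J>0$. For some block diagonal orthogonal matrix $\Theta$,

(i) $|(F\xi)_j|\le(1-\gamma_j)|\xi_j|+\frac{\gamma_j}2\|\xi\|$ for all $j$;

(ii) $\|\Gamma^{-1}(F-\Theta)\xi\|\le5\|\xi\|$ and $\|Gv\|\le|v|$;

(iii) $M^{-1}\|(x,u)\|_\star\le\max\{\|\xi\|,|v|\}\le M\|(x,u)\|_\star$.

*Proof.* See Appendix B.

Each block of $\Theta^k\zeta$ is a harmonic signal in $k$. The lemma describes every plant as a collection of harmonic oscillators whose amplitudes drift at rates $\gamma_j$. These rates may be arbitrarily small and arbitrarily far apart.

From now on $\mathcal G$ is written in the coordinates $(\xi,v)$, so $\|\xi\|\le M$ and $|v|\le M$ on $\mathcal G$. Let $\mathcal S_0=T\mathcal C_\epsilon$. The artificial references will lie in a slightly larger set, which has an invariance margin and can also be followed backwards in time at a bounded rate.

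**Lemma 2 (Set of artificial references).** Every $\omega\in T\mathcal W$ satisfies $\|\Gamma^{-1}\omega\|\le19M$. There are a compact convex set $\mathcal S$ and a Borel map $\upsilon:\mathcal S\to\mathbb R^m$ such that, for all $y\in\mathcal S$ and $\omega\in T\mathcal W$,

(i) $\mathcal S_0+3\rho\mathbb B\subseteq\mathcal S$;

(ii) $(y,\upsilon(y))\in\mathcal G+(5\rho\mathbb B\times\{0\})$;

(iii) $Fy+\Gamma G\upsilon(y)+\omega+\rho\Gamma\mathbb B\subseteq\mathcal S$;

(iv) $\Theta^{-1}\mathcal S\subseteq\mathcal S+\Lambda\Gamma\mathbb B$.

*Proof.* See Appendix B.

In particular, $\mathcal S+\rho\mathbb B\subseteq2M\mathbb B$ and $|\upsilon|\le M$. Since $\Lambda\ge31M$, the two lemmas also give

$$Fy+\Gamma Gv+\omega+\rho\Gamma\mathbb B\subseteq\Theta y+\Lambda\Gamma\mathbb B\qquad\text{if }\|y\|\le2M,\ |v|\le M,\ \omega\in T\mathcal W. \tag{4}$$

The policy $\upsilon$ is safe, but it may be discontinuous and arbitrarily complicated.

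## IV. Harmonic based robust controller

Let

$$p=2n,\qquad \tau=\frac{\rho}{32n^2M\Lambda},\qquad a=\tau^{6n+2},\qquad Q_s(e)=\sum_{j=1}^J\frac{|e_j|^s}{s\,\gamma_j}.$$

Let $\zeta$ be uniformly distributed on $\rho\mathbb B$. We regard $\zeta$ as the current value of the harmonic signal $\Theta^k\zeta$ and attach to it an artificial reference $y(\zeta)$. For a state $\xi$, the controller is defined by the convex problem

$$V(\xi)=\min_{y(\cdot)}\; Q_p\big(\xi-\mathbb E\,y(\zeta)\big)+a\,\mathbb E\,Q_2\big(y(\zeta)-\zeta\big)\qquad\text{s.t. } y(\zeta)\in\mathcal S, \tag{5}$$

where $y(\cdot)$ is measurable. The first term is the tracking cost and the second is the offset cost. Both $Q_s$ and the distribution of $\zeta$ are invariant under $\Theta$, which mirrors the invariance of the offset cost in [1]. Unlike in [1], the harmonic signals need not be trajectories of the plant, and there is no prediction horizon.

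Problem (5) reduces to $n$ equations. Define

$$\Pi(q)=\arg\min_{y\in\mathcal S}Q_2(y-q),\qquad Y(q)=\mathbb E\,\Pi(\zeta+q),\qquad \psi(e)_j=|e_j|^{p-2}e_j .$$

**Lemma 3 (Optimal artificial references).** Problem (5) has a solution $y^*$, unique up to null sets. The error $e(\xi)=\xi-\mathbb E\,y^*(\zeta)$ is the unique solution of

$$\xi=\Psi(e):=e+Y\big(\psi(e)/a\big). \tag{6}$$

With $g(\xi)=\psi(e(\xi))$, we have $y^*(\zeta)=\Pi(\zeta+g(\xi)/a)$. The function $V$ is convex, coercive and differentiable, and $\nabla V=\Gamma^{-1}g$.

*Proof.* The cost is continuous and strongly convex on a closed convex subset of $L^2$, so it has a unique minimizer. Since $\nabla Q_p=\Gamma^{-1}\psi$, a feasible $y(\cdot)$ with error $e$ is optimal if and only if $y(\zeta)$ minimizes $aQ_2(y-\zeta)-\langle\Gamma^{-1}\psi(e),y\rangle$ over $\mathcal S$ for almost every $\zeta$. Completing the square gives $y(\zeta)=\Pi(\zeta+\psi(e)/a)$. Hence minimizers correspond exactly to solutions of (6).

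The function $V$ is convex as a partial minimum of a jointly convex function, and it is coercive because $\mathcal S$ is bounded. Freezing $y^*$ in (5) gives a differentiable upper bound that touches $V$ at $\xi$. This proves differentiability and the formula for the gradient. ∎

For $\xi\in2M\mathbb B$, let $\varphi(\xi)=\mathbb E\,\upsilon(y^*(\zeta))$. Let $\operatorname{sat}$ be the blockwise Euclidean projection onto $2M\mathbb B$. The control law is

$$\kappa(x)=Kx+H^{-1}\varphi(\operatorname{sat}(Tx)). \tag{7}$$

Problem (5) is always feasible. What has to be proved is that the state stays close to the mean of its artificial references.

**Theorem 1 (Robust constraint satisfaction).** Let Assumption 1 hold and let $\delta=\rho/(2M)$. There is a set $\mathcal X\supseteq\mathcal C_\epsilon$, with $T\mathcal X\subseteq2M\mathbb B$, such that:

(i) for all $\xi\in T\mathcal X$ and $\omega\in T\mathcal W$,
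$$F\xi+\Gamma G\varphi(\xi)+\omega+\tfrac\rho2\Gamma\mathbb B\subseteq T\mathcal X;$$

(ii) if $x\in\mathcal X$ and $\|(0,u-\kappa(x))\|_\star\le\delta$, then $(x,u)\in\mathcal Z$ and $Ax+Bu+\mathcal W\subseteq\mathcal X$.

*Proof.* See Appendix C.

**Theorem 2 (Plant-independent Lipschitz constant).** Let Assumption 1 hold. There is $L_0$, with $1\le L_0\le\chi^{c_0n^3}$, such that $|\varphi(\xi)-\varphi(\xi')|\le L_0\|\xi-\xi'\|$ on $2M\mathbb B$. Consequently, with $L=M^2L_0$,

$$\|(x-x',\kappa(x)-\kappa(x'))\|_\star\le L\,\|x-x'\|_\star\qquad\text{for all }x,x'\in\mathbb R^n .$$

*Proof.* See Appendix D.

Together, these theorems remove the optimization problem and the sets $\mathcal S$ and $\mathcal X$ from the online implementation.

**Theorem 3 (Explicit controller of plant-independent size).** Let Assumption 1 hold. There is a function $\hat\varphi$, constant on each of at most $\chi^{c_0n^4}$ cubes of a uniform grid, such that

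$$\hat\kappa(x)=Kx+H^{-1}\hat\varphi(\operatorname{sat}(Tx))$$

has the following property. System (1) with $u_k=\hat\kappa(x_k+\tilde x_k)+\tilde u_k$ satisfies (2) at all times, for every $x_0\in\mathcal C_\epsilon$, every disturbance sequence in $\mathcal W$, and all measurement and actuation errors such that

$$\|(\tilde x_k,0)\|_\star\le\chi^{-c_0n^3},\qquad \|(0,\tilde u_k)\|_\star\le\chi^{-c_0n^3}.$$

*Proof.* Divide $[-2M,2M]^n$ into $\lceil8M^2L_0/\delta\rceil^n\le\chi^{c_0n^4}$ equal cubes. On each cube, let $\hat\varphi$ be the value of $\varphi\circ\operatorname{sat}$ at its center. By Theorem 2,

$$|\hat\varphi-\varphi|\le\frac{\delta}{2M}\le\frac\rho4\qquad\text{on }2M\mathbb B. \tag{8}$$

Lemma 1(iii) then gives $\|(0,\hat\kappa(x)-\kappa(x))\|_\star\le\delta/2$ for all $x$. With $x'=x+\tilde x$, the applied input satisfies

$$(0,u-\kappa(x))=(0,\hat\kappa(x')-\kappa(x'))+(\tilde x,\kappa(x')-\kappa(x))-(\tilde x,0)+(0,\tilde u).$$

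This has peak norm at most $\delta$ whenever both errors are at most $\delta/(2L+4)$, a quantity bounded below by $\chi^{-c_0n^3}$. The claim follows from Theorem 1(ii) by induction on $k$. ∎

**Remark 2.** Evaluating $\hat\kappa$ takes three matrix-vector products, one saturation and one table access. The stored real numbers depend on the plant, but the bound on how many there are does not. In particular, the same bound holds for every sample time at which a discretized plant satisfies Assumption 1. Filling the table requires $\mathcal C_\epsilon$, and we make no claim about the cost of this offline step.

## V. Set-point tracking and performance

The static law enforces the constraints but does not select a set-point. Convergence can be added with the same table by scaling about the reference, a device that goes back at least to [18].

**Corollary 1 (Tracking).** Let Assumption 1 hold, and suppose that there are no measurement or actuation errors, so that past disturbances are known. Let $(x_k^r,u_k^r)$ be a copy of (1), driven by the same disturbances, under any causal policy that satisfies (2) for all disturbance sequences. Let $\alpha_k=(1+\mu)^{-k}$ with $\mu=\rho\gamma_J/(12M)$, and apply

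$$u_k=u_k^r+\alpha_k\big(\hat\kappa(x_k')-u_k^r\big),\qquad x_k'=x_k^r+(x_k-x_k^r)/\alpha_k .$$

Then, for every $x_0\in\mathcal C_\epsilon$, constraint (2) holds and $(x_k,u_k)-(x_k^r,u_k^r)\in\alpha_k\mathcal D$ for all $k$.

*Proof.* The reference policy can always continue with $w=0$, so $\|x^r_k\|_\star\le1$ and $\|Tx_k^r\|\le M$. We have $x_0'=x_0\in\mathcal X$. Suppose that $x_k'\in\mathcal X$. Then $\bar x=Ax_k'+B\hat\kappa(x_k')+w_k\in\mathcal X$, and substitution gives

$$x_{k+1}'=\bar x+\mu(\bar x-x_{k+1}^r).$$

In harmonic coordinates the last term lies in $3M\mu\mathbb B\subseteq\frac\rho4\Gamma\mathbb B$. By (8) and Theorem 1(i), $x'_{k+1}\in\mathcal X$. Finally, $(x_k,u_k)=\alpha_k(x_k',\hat\kappa(x_k'))+(1-\alpha_k)(x_k^r,u_k^r)$, and both pairs on the right belong to $\mathcal Z$. ∎

When $\mathcal W=\{0\}$, the reference may be any steady state in $\mathcal Z$, so one table serves all set-points. The convergence rate depends on the plant.

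Since Theorem 3 allows arbitrary convex constraints and arbitrarily slow states, it also covers performance specifications.

**Corollary 2 (Worst-case average cost).** Let Assumption 1 hold. Let $\ell:\mathcal Z\to[0,1]$ be convex and continuous, and let $\bar\ell\in[0,1]$ and $\Delta>0$. Suppose that, from $x_0$, some causal policy keeps $(x_k,u_k)\in\mathcal Z_\epsilon$ and ensures

$$\sum_{k=k_1}^{k_2-1}\big(\ell(x_k,u_k)-\bar\ell\big)\le\Delta$$

for all $k_1\le k_2$ and all disturbances. Then a controller with one scalar state satisfies (2) from $x_0$ and ensures

$$\sum_{k=k_1}^{k_2-1}\big(\ell(x_k,u_k)-\bar\ell-\epsilon\big)\le(1+2\epsilon)\Delta .$$

Its table is the same for all such $x_0$. It obeys the size bound of Theorem 3 with $(n,m,\epsilon)$ replaced by $(n+1,m+1,\epsilon^2/4)$, regardless of $\ell$ and $\Delta$.

*Proof.* Append a state $s$ and an input $r$, with $s^+=s+(r-\bar\ell)/\Delta$ and $s_0=0$. Add the constraints

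$$-\epsilon\le s\le1+\epsilon,\qquad \ell(x,u)-\epsilon\le r\le1+\epsilon .$$

The augmented plant is stabilizable. Extend the given policy by $r=\max\{\ell(x,u),\bar\ell-\Delta s\}$. Then $s^+=\max\{0,s+(\ell-\bar\ell)/\Delta\}$, so $s\in[0,1]$ and $r\in[\ell,1]$ at all times.

The admissible ranges of $s$ and $r$ have length at most $3$. For $z\in\mathcal Z_\epsilon$ and $d\in\mathcal D$, convexity between $z$ and $z+\epsilon d$ gives $\ell(z+\epsilon^2d/4)\le\ell(z)+\epsilon/4$. The extended policy therefore satisfies the augmented constraints tightened by $\epsilon^2/4$. Apply Theorem 3 to the augmented plant and sum the inequality $\ell-\bar\ell-\epsilon\le\Delta(s^+-s)$. ∎

## VI. Limits on the size of the controller

The first example shows that a uniform bound cannot be obtained by listing the vertices of an invariant polytope.

**Example 1.** Let $x^+=Rx+N^{-3}(u,0)$, where $R$ is the rotation of the plane by $2\pi/N$ and $N\ge4$. Let $\mathcal Z=[-1,1]^3$. Then $\mathcal C_{1/4}$ contains the disc of radius $1/2$.

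Take a controlled invariant polygon containing this disc, and let $x_0$ be a vertex of largest norm $r\ge1/2$. An admissible trajectory from $x_0$ stays within $N^{-2}$ of $R^kx_0$ for $k<N$. In every unit direction, the support function of the polygon is thus at least $r\cos(\pi/N)-N^{-2}\ge r(1-7/N^2)$. If the polygon has $N_v$ vertices, then in some direction it is at most $r\cos(\pi/N_v)\le r(1-4/N_v^2)$. Hence $N_v>3N/4$, although $n$, $m$ and $\epsilon$ are fixed.

The second example shows that, for general convex constraints, the tightening cannot be removed and the exponent of $1/\epsilon$ must grow with $n$.

**Example 2.** Let $n\ge2$, $m=1$, $A=0$, $B=0$ and $\epsilon\le1/32$. By the standard packing argument, there are $N\ge(32\epsilon)^{-(n-1)/2}$ unit vectors $w^i$ whose pairwise inner products are at most $1-16\epsilon$. Let them form $\mathcal W$. For $\sigma\in\{-1,1\}^N$, let

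$$\mathcal Z=\operatorname{conv}\{(w^i,\sigma_i)\}+4\epsilon\mathcal K,\qquad \mathcal K=\{(x,u):|x|\le1,\ |u|\le1\}.$$

Since $\mathcal D\subseteq4\mathcal K$, every $w^i$ belongs to $\mathcal C_\epsilon$. Suppose that $(w^i,u)\in\mathcal Z$. Taking the inner product with $w^i$ shows that $(w^i,\sigma_i)$ has weight at least $3/4$ in the convex combination. Therefore $\sigma_iu\ge1/2-4\epsilon>0$. Different sign patterns require different control laws, so at least $N$ bits are needed in the worst case.

## VII. Conclusions

For stabilizable linear systems with compact convex constraints and bounded additive disturbances, an arbitrarily small constraint margin makes the online complexity of safe control independent of the plant. A static Lipschitz feedback, or a table of fixed size, is safe from every state from which any causal policy could keep that margin. The construction rests on the principle behind HMPC: an offset cost should be invariant under the harmonic motion to which it refers.

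Three questions remain open here. The exponent of $1/\epsilon$ in the worst-case size is only located between order $n$ and order $n^4$. The offline effort is not bounded. Finally, convergence is obtained with additional controller states, and we have not shown that a static law can provide it with the same bounds.

## Appendix

### A. Collection of properties

Property 1 is used to prove Lemma 1. Properties 2 and 3 rely on Lemmas 1–3 and are used to prove Theorem 1.

**Property 1.** Let $\begin{bmatrix}X_1&0\\X_3&X_2\end{bmatrix}$ be a real or complex matrix of norm at most one. Let $X_1$ and $X_2$ be square, with smallest singular values $s_1$ and $s_2$. Then $|X_3|^2\le(1-s_1^2)(1-s_2^2)$.

*Proof.* For unit vectors $y_1,y_2$, put $t_1=|X_1y_1|\ge s_1$, $t_2=|X_2^*y_2|\ge s_2$ and $t_3=y_2^*X_3y_1$. Compress the rows to the directions $X_1y_1$ and $y_2$, and the columns to the directions $y_1$ and $X_2^*y_2$. A zero vector is replaced by any direction in its block. The result $Z=\begin{bmatrix}t_1&0\\t_3&t_2\end{bmatrix}$ has norm at most one, so

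$$0\le\det(I-Z^*Z)=(1-t_1^2)(1-t_2^2)-|t_3|^2. \qquad∎$$

**Property 2 (Shifts).** Let $\nu=2n\Lambda^2a$.

(i) Let $\|\xi\|\le2M$, $\omega\in T\mathcal W$, $\|b\|\le\rho$ and $\xi^+=F\xi+\Gamma G\varphi(\xi)+\omega+\Gamma b$. Then $\xi^+\in\mathcal S+Fe(\xi)$ and $V(\xi^+)\le V(\xi)+\nu$.

(ii) For every $\xi$ there is $\xi'\in\Theta^{-1}\xi+\Lambda\Gamma\mathbb B$ such that $V(\xi')\le V(\xi)+\nu$.

*Proof.* By Lemma 1(i) and convexity, $|(Fe)_j|^p\le(1-\gamma_j)|e_j|^p+\gamma_j2^{-p}\|e\|^p$. Divide by $p\gamma_j$, sum over $j$, and use $n2^{-p}\le1$ to get

$$Q_p(Fe)\le Q_p(e). \tag{9}$$

If $\|d\|\le3M$ and $\|f\|\le\Lambda$, expanding the squares gives

$$Q_2(\Theta^{\pm1}d+\Gamma f)\le Q_2(d)+n(3M\Lambda+\Lambda^2/2)\le Q_2(d)+2n\Lambda^2. \tag{10}$$

For (i), advance each artificial reference together with its harmonic signal:

$$y^+(\Theta\zeta)=Fy^*(\zeta)+\Gamma G\upsilon(y^*(\zeta))+\omega+\Gamma b .$$

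This is feasible by Lemma 2(iii). Since $\Theta\zeta$ is distributed as $\zeta$, we have $\xi^+-\mathbb E\,y^+=Fe(\xi)$. By (4),

$$y^+(\Theta\zeta)-\Theta\zeta\in\Theta(y^*(\zeta)-\zeta)+\Lambda\Gamma\mathbb B.$$

The claim follows from (9) and (10).

For (ii), Lemma 2(iv) and measurable selection [19] give $f(\zeta)\in\Lambda\mathbb B$ such that

$$y^-(\Theta^{-1}\zeta):=\Theta^{-1}y^*(\zeta)+\Gamma f(\zeta)\in\mathcal S.$$

Take $\xi'=\Theta^{-1}\xi+\Gamma\,\mathbb E f$. The error of $y^-$ at $\xi'$ is $\Theta^{-1}e(\xi)$, so the tracking cost is unchanged. The offset cost increases by at most $\nu$, by (10). ∎

We now separate the time scales. For $j=1,\dots,J$, define

$$U_j(\xi)=\min\{V(\xi'):\xi'_i=\xi_i\text{ for all }i>j\},\qquad W_j=p\,\gamma_j\,(V-U_j),$$

and let $\xi^{[j]}$ be a minimizer. Thus $W_j\ge0$ measures how much of the cost can be removed by moving the $j$ fastest blocks. By Lemma 3, the blocks $i\le j$ of $g(\xi^{[j]})$ and $e(\xi^{[j]})$ vanish.

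**Property 3.** For every $j$,

(i) $|e_j(\xi)|^p\le W_j(\xi)$;

(ii) $W_j(\xi)\le4pM\|g(\xi)\|_1$ if $\|\xi\|\le2M$;

(iii) $|g_i(\xi^{[j]})|\le W_i(\xi)^{1-1/p}$ for $i>j$.

*Proof.* (i) Keep $y^*$ and replace $\xi_j$ by $\xi_j-e_j$. The cost in (5) falls by $|e_j|^p/(p\gamma_j)$.

(ii) For $i\le j$ we have $e_i(\xi^{[j]})=0$, and hence $|\xi_i^{[j]}|\le2M$. Convexity and $\gamma_j\le\gamma_i$ give

$$W_j(\xi)\le p\gamma_j\sum_{i\le j}\gamma_i^{-1}\big\langle g_i(\xi),\xi_i-\xi_i^{[j]}\big\rangle\le4pM\|g(\xi)\|_1 .$$

(iii) We have $U_i(\xi^{[j]})=U_i(\xi)$ and $V(\xi^{[j]})\le V(\xi)$, so $W_i(\xi^{[j]})\le W_i(\xi)$. Apply (i) at $\xi^{[j]}$ and use $|g_i|=|e_i|^{p-1}$. ∎

### B. Construction of the ingredients

*Proof of Lemma 1.* By John's ellipsoid theorem, there is an invertible linear map $(x,u)\mapsto z$ such that

$$\|(x,u)\|_{\mathcal D}\le|z|\le\sqrt{n+m}\,\|(x,u)\|_{\mathcal D}.$$

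Solve the undisturbed LQ problem with stage cost $|z|^2$. This gives $P\succ0$, a stabilizing gain $K$ and an invertible $H$ such that $\hat x=P^{1/2}x$ and $v=H(u-Kx)$ satisfy

$$|\hat x^+|^2+|z|^2=|\hat x|^2+|v|^2 .$$

The map $(\hat x,v)\mapsto(\hat x^+,z)$ is therefore an isometry, with matrix $\begin{bmatrix}\hat A&\hat B\\\hat C&\hat D\end{bmatrix}$. After an orthogonal change of $\hat x$, the matrix $\hat A$ is in lower real Schur form. Let $r_j<1$ be the modulus of the eigenvalues of its diagonal block $\hat A_{jj}$. Put $\sigma_j=\sqrt{1-r_j}$ and $\gamma_j=\sigma_j^2/2$.

The singular values of $\hat A_{jj}$ lie in $[r_j^2,1]$, and $1-r_j^4\le4\sigma_j^2$. Every submatrix of the isometry has norm at most one. Applying this to block rows and block columns, and using Property 1, we obtain

$$|\hat B_j|\le2\sigma_j,\qquad |\hat C_j|\le2\sigma_j,\qquad |\hat A_{ij}|\le4\sigma_i\sigma_j\quad(i>j). \tag{11}$$

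Next we find real matrices $R_j$ with $|R_j|\le1$ and $|R_j^{-1}|\le4$ such that $F_{jj}=R_j\hat A_{jj}R_j^{-1}$ has norm at most $1-\gamma_j$. For a scalar block, take $R_j=1$. For a block of size two, Property 1 bounds the off-diagonal entry of its lower complex Schur form by $1-r_j^2\le2\sigma_j^2$. Scaling the second Schur coordinate by $1/4$ gives a Hermitian norm in which the block has gain at most $r_j+\sigma_j^2/2=1-\gamma_j$. Write the restriction of this norm to $\mathbb R^2$ as $|R_j\cdot|$.

The determinant shows that the singular values of $F_{jj}$ are at least $r_j^2\ge1-4\gamma_j$. Its orthogonal polar factor $\Theta_j$ thus satisfies $|F_{jj}-\Theta_j|\le4\gamma_j$. Define

$$\xi_j=65^{-j}\sigma_jR_j\hat x_j .$$

By (11), $|F_{ij}|\le32\gamma_i65^{j-i}$ for $j<i$, so $\sum_{j<i}|F_{ij}|\le\gamma_i/2$. Also $|G_j|\le4\cdot65^{-j}\le1$. This proves (i) and (ii).

By (11) again, $|z|\le9\cdot65^n\|\xi\|+|v|$. Start from $(\xi,v)$ and continue with $v=0$. By (i) and (ii), all later states have norm at most $\|\xi\|+|v|$. This proves the first inequality in (iii).

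For the second, take an undisturbed trajectory with $|z(k)|\le1$ for all $k$. It is bounded, and the isometry gives

$$\hat x(k)=\hat A^\top\hat x(k+1)+\hat C^\top z(k),\qquad v(k)=\hat B^\top\hat x(k+1)+\hat D^\top z(k).$$

Let $s_j=\sigma_j\sup_k|\hat x_j(k)|$. We have $\sum_{k\ge0}|\hat A_{jj}^k|\le4/\gamma_j=8/\sigma_j^2$. Iterating the first identity in block $j$ and using (11) yields

$$s_j\le32\sum_{i>j}s_i+16.$$

Hence $1+2\sum_js_j\le33^n$, which bounds both $\|\xi(0)\|$ and $|v(0)|$. By homogeneity, $\max\{\|\xi\|,|v|\}\le33^n\sqrt{n+m}\,\|(x,u)\|_\star$.

Finally, relabel the blocks so that the $\gamma_j$ are nonincreasing. This does not affect (i)–(iii). ∎

*Proof of Lemma 2.* Let $h$ be the support function of $\mathcal S_0$. Given $c$, choose $(y,v)\in\mathcal G$ with $\langle c,y\rangle=h(c)$. Its successors lie in $\mathcal S_0$ and have the form $\Theta y+\Gamma f+\omega$ with $\|f\|\le6M$. Testing them against $\Theta c$, and using $0\in\mathcal W$, gives

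$$\vartheta(c):=h(\Theta c)-h(c)+6M\|\Gamma c\|_1\ \ge\ \max\{0,\langle\Theta c,\omega\rangle\}. \tag{12}$$

Average (12) over the unit sphere of block $j$. The terms in $h$ cancel, leaving $6M\gamma_j\ge|\omega_j|/\pi$. This proves the first claim.

Let $\mathbb G$ be the closure of $\{\Theta^k:k\in\mathbb Z\}$. It is a compact abelian group of block diagonal orthogonal matrices, which commute with $\Theta$ and $\Gamma$. The set $\mathbb G_0=\{O\in\mathbb G:|O-I|\le\eta\}$ has normalized Haar measure at least $(\eta/8)^n$. To see this, diagonalize $\mathbb G$ over $\mathbb C$ and divide each of the $n$ unit circles into at most $8/\eta$ arcs of length at most $\eta$. Some product of arcs has measure at least $(\eta/8)^n$, and its intersection with $\mathbb G$ lies in a translate of $\mathbb G_0$.

In this proof, $\mathbb E$ refers to $O$ uniformly distributed on $\mathbb G_0$. Define

$$\mathcal S_1=\{\mathbb E[Oy_O]:y_O\in\mathcal S_0\text{ measurable in }O\},\qquad \mathcal S=\mathcal S_1+4\rho\mathbb B .$$

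The set $\mathcal S_1$ is compact and convex, with support function $h_1(c)=\mathbb E\,h(O^\top c)$ [19]. A constant choice of $y_O$ shows that $\mathcal S_0\subseteq\mathcal S_1+\eta M\mathbb B$, which gives (i).

Since $\vartheta\ge0$, invariance of the Haar measure gives

$$h_1(\Theta c)-h_1(c)\le\mathbb E\,\vartheta(O^\top c)\le\Big(\frac8\eta\Big)^n\int_{\mathbb G}\vartheta(O^\top c)\,dO=\Lambda\|\Gamma c\|_1 .$$

This is (iv) for $\mathcal S_1$. It holds for $\mathcal S$ as well, because $\Theta\mathbb B=\mathbb B$.

Now let $y=y_0+d$ with $y_0=\mathbb E[Oy_O]$ and $\|d\|\le4\rho$. Choose $v_O$ measurably with $(y_O,v_O)\in\mathcal G$, and let $(\bar y,v)=\mathbb E(y_O,v_O)\in\mathcal G$. Since $\|y_0-\bar y\|\le\eta M\le\rho$, the input $v$ satisfies (ii).

Fix $\omega$ and write the successor of $(y_O,v_O)$ as $\Theta y_O+\Gamma f_O\in\mathcal S_0$, where $\|f_O\|\le25M$. Then

$$Fy_0+\Gamma Gv+\omega=\mathbb E\big[O(\Theta y_O+\Gamma f_O)\big]+\Gamma\,\mathbb E[(I-O)f_O]+(F-\Theta)(y_0-\bar y).$$

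The right-hand side lies in $\mathcal S_1+30M\eta\,\Gamma\mathbb B=\mathcal S_1+\rho\Gamma\mathbb B$. By Lemma 1(i), $Fd+2\rho\Gamma\mathbb B\subseteq4\rho\mathbb B$. Hence $v$ satisfies (iii) for every $\omega$.

The pairs $(y,v)$ with $y\in\mathcal S$ that satisfy (ii) and (iii) form a compact set that projects onto $\mathcal S$. Let $\upsilon$ be a Borel selection from it [19]. ∎

### C. Proof of robust constraint satisfaction

*Proof of Theorem 1.* Let $\beta_j=\tau^{p+4j}$ and define $\mathcal X$ by

$$T\mathcal X=\{\xi:W_j(\xi)\le\beta_j,\ j=1,\dots,J\}.$$

For $j<i\le n$, we have $(p+4i)(1-1/p)\ge p+4i-3\ge p+4j+1$. Also $\beta_j\ge\tau^{6n}$ and $2n\Lambda\tau\le1$. Therefore

$$\beta_i^{1-1/p}\le\tau\beta_j\quad(i>j),\qquad \nu\le\Lambda\tau\beta_j. \tag{13}$$

By Property 3(i), $\|e(\xi)\|\le\tau\le\rho$ on $T\mathcal X$. Hence $T\mathcal X\subseteq\mathcal S+\rho\mathbb B\subseteq2M\mathbb B$.

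*Step 1: $\mathcal X$ contains $\mathcal C_\epsilon$.* Let $\xi\in\mathcal S_0$. Solve $\xi=e+q$ with $q=\psi(e)/a$ block by block, taking $e_j$ and $q_j$ to be nonnegative multiples of $\xi_j$. Then $\|q\|\le M$ and $\|e\|^{p-1}\le aM\le\rho^{p-1}$. Thus $q+\zeta\in\xi+2\rho\mathbb B\subseteq\mathcal S$ for every $\zeta$, which gives $Y(q)=q$. So $e$ solves (6) and $g(\xi)=aq$. By Property 3(ii),

$$W_j(\xi)\le8n^2M^2a\le\tau^{6n}\le\beta_j .$$

*Step 2: upper bound on the change of $V$.* Let $\xi\in T\mathcal X$ and $\xi^+=F\xi+\Gamma G\varphi(\xi)+\omega+\Gamma b$ with $\|b\|\le\rho/2$. Property 2(i) and $\|Fe\|\le\|e\|\le\rho$ show that $\|\xi^+\|\le2M$. The same property gives $V(\xi^++\Gamma b')\le V(\xi)+\nu$ for every $\|b'\|\le\rho/2$. By convexity, the left-hand side is at least $V(\xi^+)+\langle g(\xi^+),b'\rangle$. Maximizing over $b'$ yields

$$V(\xi^+)+\frac\rho2\|g(\xi^+)\|_1\le V(\xi)+\nu. \tag{14}$$

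*Step 3: lower bound on the change of $U_j$.* Inequality (14) alone would allow the slow part of the cost to be exchanged for a large error in a fast block. The backward shift limits this exchange.

Apply Property 2(ii) at $(\xi^+)^{[j]}$. It gives a point $\xi'$ with $V(\xi')\le U_j(\xi^+)+\nu$. By (4), $\xi^+\in\Theta\xi+\Lambda\Gamma\mathbb B$, so $|\xi_i'-\xi_i|\le2\Lambda\gamma_i$ for $i>j$. The gradient of $V$ at $\xi^{[j]}$ vanishes in the blocks $i\le j$. Convexity at that point gives

$$V(\xi')\ge U_j(\xi)-2\Lambda\sum_{i>j}|g_i(\xi^{[j]})| .$$

Property 3(iii) and (13) now imply

$$U_j(\xi)-U_j(\xi^+)\le\nu+2(n-1)\Lambda\tau\beta_j. \tag{15}$$

*Step 4: invariance.* Add (14) and (15) and multiply by $p\gamma_j$. Using Property 3(ii) at $\xi^+$ on the left and (13) on the right, we obtain

$$\Big(1+\frac{\gamma_j\rho}{8M}\Big)W_j(\xi^+)\le W_j(\xi)+4n^2\Lambda\tau\,\gamma_j\beta_j\le\Big(1+\frac{\gamma_j\rho}{8M}\Big)\beta_j .$$

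The last step uses the definition of $\tau$. Hence $W_j(\xi^+)\le\beta_j$ for every $j$, which proves (i).

*Step 5: constraints.* Let $x$ and $u$ be as in (ii). By Lemma 1(iii), $v=\varphi(\xi)+\tilde v$ with $|\tilde v|\le M\delta=\rho/2$. Since $\|G\tilde v\|\le\rho/2$, part (i) gives $Ax+Bu+\mathcal W\subseteq\mathcal X$. Moreover,

$$(\xi,v)=\mathbb E\big(y^*(\zeta),\upsilon(y^*(\zeta))\big)+(e(\xi),\tilde v).$$

By Lemma 2(ii) and convexity, this differs from a point of $\mathcal G$ by $(d,\tilde v)$ with $\|d\|\le6\rho$. The difference has peak norm at most $6\rho M=\epsilon$, and the peak norm dominates $\|\cdot\|_{\mathcal D}$. Therefore $(x,u)\in\mathcal Z_\epsilon+\epsilon\mathcal D\subseteq\mathcal Z$. ∎

### D. Proof of the Lipschitz bound

*Proof of Theorem 2.* Let $\Upsilon(q)=\mathbb E\,\upsilon(\Pi(\zeta+q))$, so that $\varphi(\xi)=\Upsilon(\psi(e(\xi))/a)$.

If $\|q-q'\|=t\le\rho$, the sets $q+\rho\mathbb B$ and $q'+\rho\mathbb B$ both contain $q+(\rho-t)\mathbb B$. They therefore share at least a fraction $(1-t/\rho)^n\ge1-nt/\rho$ of their volume. Since $\Pi$ and $\upsilon$ are bounded by $2M$, both $Y$ and $\Upsilon$ are Lipschitz with constant $4nM/\rho$.

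For $\|\xi\|\le2M$ we have $\|e(\xi)\|\le4M$, and $\psi$ is Lipschitz with constant $p(4M)^{p-2}$ on $4M\mathbb B$. On that ball, $\Psi$ and $e\mapsto\Upsilon(\psi(e)/a)$ are thus Lipschitz with constant

$$\lambda=1+\frac{np(4M)^{p-1}}{a\rho}.$$

It remains to bound the inverse of $\Psi$ independently of $\Gamma$. The map $\Pi$ is Lipschitz, with a constant that may depend on $\Gamma$. So $DY$ is the convolution of a bounded function with an integrable one, and $Y$ and $\Psi$ are $C^1$.

The map $c\mapsto Y(\Gamma c)$ is the gradient of the convex function

$$c\mapsto\mathbb E\max_{y\in\mathcal S}\big[\langle c,y\rangle-Q_2(y-\zeta)\big].$$

Hence $DY\,\Gamma$ is symmetric positive semidefinite, and so is $\Gamma^{-1}D\psi=\nabla^2Q_p$. A product of two such matrices has real nonnegative eigenvalues. Consequently,

$$\det D\Psi=\det\big(I+a^{-1}(DY\,\Gamma)(\Gamma^{-1}D\psi)\big)\ge1 .$$

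On $4M\mathbb B$, all singular values of $D\Psi$ are at most $\sqrt n\lambda$. The smallest is therefore at least $(\sqrt n\lambda)^{1-n}$. By Lemma 3, $\Psi$ is a bijection, so the inverse function theorem shows that $e(\cdot)=\Psi^{-1}$ is $C^1$. On the convex set $2M\mathbb B$, it is Lipschitz in $\|\cdot\|$ with constant $\sqrt n(\sqrt n\lambda)^{n-1}$. Thus $\varphi$ has Lipschitz constant

$$L_0=(\sqrt n\lambda)^n .$$

From their definitions, $M$, $1/\rho$ and $1/\eta$ are at most $\chi^{c_0}$. Then $\Lambda$ and $1/\tau$ are at most $\chi^{c_0n}$, and $1/a$ and $\lambda$ are at most $\chi^{c_0n^2}$. This gives $L_0\le\chi^{c_0n^3}$.

Finally, the pair $(x-x',\kappa(x)-\kappa(x'))$ has harmonic coordinates $(\xi-\xi',\varphi(\operatorname{sat}\xi)-\varphi(\operatorname{sat}\xi'))$, and $\operatorname{sat}$ is nonexpansive. Two applications of Lemma 1(iii) bound its peak norm by $ML_0\|\xi-\xi'\|\le M^2L_0\|x-x'\|_\star$. ∎
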